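# Near-Optimal Algorithms for Sequential Minimax Optimization: A Fibonacci Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the gradient complexity of smooth zero-sum games $\min_{x_1}\max_{x_2}\min_{x_3}\cdots f$ with any number $k$ of rounds. We assume only that the problem faced in round $i$, given optimal later play, is strongly convex or strongly concave. Let $\kappa_i$ be the ratio of the smoothness of $f$ to that modulus. One round is known to cost $\sqrt{\kappa_1}$ gradients, and two rounds cost $\sqrt{\kappa_1\kappa_2}$ (Lin, Jin and Jordan, 2020). We show that these are the first two cases of the law
$$\tilde\Theta\Big(\prod_{i=1}^k\kappa_i^{F_i/2}\Big),$$
where $F_i=1,1,2,3,5,\dots$ are the Fibonacci numbers. Accelerated backward induction gives the larger exponents $F_{i+1}/2$. Our algorithm is deterministic and allows convex constraints. Our lower bound holds for all randomized algorithms, already on quadratic games. We also find the complexity for every non-alternating order of play, and the deterministic complexity when the first round is nonconvex.

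## 1 Introduction

Let $\mathcal X_i\subseteq\mathbb R^{d_i}$, $1\le i\le k$, be nonempty closed convex sets, and let $f$ be $\ell$-smooth on their product. We study the problem
$$\operatorname*{opt}_{x_1\in\mathcal X_1}\ \operatorname*{opt}_{x_2\in\mathcal X_2}\cdots\operatorname*{opt}_{x_k\in\mathcal X_k} f(x_1,\dots,x_k),\tag{1}$$
where each "opt" is a minimum or a maximum. This is a zero-sum game in which each move is seen before the next is made. Examples include robust optimization with recourse, defender–attacker–defender models and finite-horizon robust control.

If $f$ is jointly convex in the minimizing variables and jointly concave in the others, the order of play is irrelevant and (1) is an ordinary saddle-point problem. We make the weaker assumption that backward induction is well posed: the objective of round $i$, with the later rounds optimized out, is $\mu_i$-strongly convex or concave in $x_i$. For quadratic $f$ this is a sign condition on successive Schur complements, as in the Riccati conditions for linear-quadratic dynamic games (Başar and Olsder, 1999). For $k=2$ it is the global form of the second-order condition for a strict local minimax point (Jin et al., 2020). A saddle point need not exist.

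Write $\kappa_i=\ell/\mu_i$. The obvious method runs accelerated gradient descent in every round and gets its gradients by solving the later rounds. For $k=2$ this costs $\tilde O(\sqrt{\kappa_1}\,\kappa_2)$. Lin et al. (2020) reached the optimal $\tilde O(\sqrt{\kappa_1\kappa_2})$ by adding a proximal term to the first move and then exchanging the two moves. With three or more rounds, a proximal term of size $\ell$ no longer permits this exchange. This leads to the question:

> **What is the gradient complexity of a zero-sum game with $k$ rounds, and by how much can backward induction be beaten?**

We answer it for every $k$ and every order of play. Set $a_k=b_k=\ell$, and go backward by
$$(a_{i-1},b_{i-1})=\begin{cases}(a_ib_i/\mu_i,\ b_i)&\text{if round }i\text{ minimizes},\\ (a_i,\ a_ib_i/\mu_i)&\text{if round }i\text{ maximizes}.\end{cases}\tag{2}$$
Our main result is that the complexity is $\tilde\Theta(K\log(1/\epsilon))$, where
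$$K=\prod_{i=1}^k\sqrt{\frac{\min\{a_i,b_i\}}{\mu_i}}.$$
For alternating play, $K=\prod_i\kappa_i^{F_i/2}$. In particular, the natural guess $\sqrt{\kappa_1\cdots\kappa_k}$ fails from three rounds on. For long alternating games with equal $\kappa_i$, the optimal cost is the backward-induction bound raised to a power that tends to $0.618\ldots$, the inverse of the golden ratio.

Our second result allows a nonconvex first round. We give matching upper and lower bounds for finding an $\epsilon$-stationary point of the first player's objective. Table 1 summarizes both results.

**Table 1.** Gradient complexities for alternating play, without logarithmic factors. The last two columns are tight. The first two rows were known (see Section 2).

| Order of play | Backward induction | Optimal (Corollary 5.3) | Nonconvex first round (Corollary 6.3) |
|---|---|---|---|
| min | $\kappa_1^{1/2}$ | $\kappa_1^{1/2}$ | $\epsilon^{-2}$ |
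| min max | $\kappa_1^{1/2}\kappa_2$ | $\kappa_1^{1/2}\kappa_2^{1/2}$ | $\kappa_2^{1/2}\epsilon^{-2}$ |
| min max min | $\kappa_1^{1/2}\kappa_2\kappa_3^{3/2}$ | $\kappa_1^{1/2}\kappa_2^{1/2}\kappa_3$ | $\kappa_2^{1/2}\kappa_3^{3/2}\epsilon^{-2}$ |
| $k$ rounds | $\prod_i\kappa_i^{F_{i+1}/2}$ | $\prod_i\kappa_i^{F_i/2}$ | $\epsilon^{-2}\prod_{i\ge2}\kappa_i^{(F_i+F_{i-2})/2}$ |

## 2 Related work

For one round, the optimal rate goes back to Nemirovski and Yudin (1983) and Nesterov (1983). For strongly-convex-strongly-concave problems, Alkousa et al. (2019) analyzed nested acceleration, and Ibrahim et al. (2020) and Zhang et al. (2022) proved the $\sqrt{\kappa_1\kappa_2}$ lower bound. Lin et al. (2020) attained it up to logarithms, which Kovalev and Gasnikov (2022) removed. Wang and Li (2020) and Podlipnova et al. (2026) settled the dependence on separate block smoothness constants, and Nguyen et al. (2026) treat many blocks. These minimax results assume joint convexity-concavity, so they do not cover (1).

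For nonconvex-strongly-concave problems, Li et al. (2021) and Zhang et al. (2021) showed that the $\tilde O(\sqrt{\kappa_2}\epsilon^{-2})$ rate of Lin et al. (2020) is tight. They insert a quadratic chain into each link of a nonconvex chain of Carmon et al. (2020, 2021). We use their insertion idea once per round. To iterate it, we prove an exact characterization of the functions that can occur as value functions (Theorem 4.1).

For more than two levels, Jeroslow (1985) proved hardness of multilevel linear programming. Sato et al. (2021) and Giovannelli et al. (2025) give gradient methods based on differentiating through the lower levels. Wang and Ma (2026) give first-order methods for compositions of implicit maps, and Chen et al. (2025) study condition numbers in bilevel problems. Guan and So (2026) ask for the smoothness and weak-convexity constants of multilevel objectives; Theorem 4.1 gives them exactly in the zero-sum case. We know of no earlier tight bound for (1) with $k\ge3$.

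Several tools are borrowed. The idea of regularizing a move so that it can be exchanged with the next is that of Lin et al. (2020). Gradient errors are handled as in Devolder et al. (2014). Theorem 4.1(c) uses the sup-inf convolution of Lasry and Lions (1986). Our treatment of randomized algorithms reveals a random rotation gradually, as in Chewi et al. (2023) and Podlipnova et al. (2026).

## 3 Preliminaries

**Notation.** Norms are Euclidean. We write $\mathcal X=\prod_i\mathcal X_i$ and $x_{\le i}=(x_1,\dots,x_i)$. The partial gradient in block $i$ is $\nabla_i$, and $\mathcal P_{\mathcal U}$ is the projection onto $\mathcal U$. The letter $C$ denotes absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide factors that depend only on $k$ and powers of $\log(2K)$. We use $F_0=0$ and $F_1=1$.

### 3.1 Sequential minimax optimization

Let $s_i=1$ if round $i$ minimizes and $s_i=-1$ if it maximizes. The value functions are
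$$V_k=f,\qquad V_{i-1}(x_{<i})=s_i\min_{x_i\in\mathcal X_i}s_iV_i(x_{\le i}).$$

**Assumption 3.1.** The gradient $\nabla f$ is $\ell$-Lipschitz on $\mathcal X$. For every $i$ and every feasible $x_{<i}$, the function $s_iV_i(x_{<i},\cdot)$ is $\mu_i$-strongly convex on $\mathcal X_i$, where $0<\mu_i\le\ell$.

Let $y^i(x_{\le i})\in\mathcal X$ be the play that begins with $x_{\le i}$ and continues optimally. The solution of the game is $z^\star=y^0$.

An algorithm knows the sets, the signs, $\ell$ and the $\mu_i$. An oracle call at $z\in\mathcal X$ returns $f(z)$ and $\nabla f(z)$. Complexity means the worst-case number of calls over all dimensions.

**Definition 3.2.** Given a starting point $\bar z\in\mathcal X$, a point $\hat z$ is an *$\epsilon$-solution* if $\|\hat z-z^\star\|\le\epsilon\|\bar z-z^\star\|$.

We need to track negative and positive curvature separately.

**Definition 3.3.** A function $V$ on a convex set is *$(a,b)$-smooth*, with gradient field $\nabla V$, if for all $z,z'$ in the set
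$$-\tfrac a2\|z'-z\|^2\le V(z')-V(z)-\langle\nabla V(z),z'-z\rangle\le\tfrac b2\|z'-z\|^2.$$

Such a function is continuous, and $\nabla V$ gives its derivatives in all feasible directions. The usual first-order conditions for convexity and optimality therefore apply.

With $a_i,b_i$ from (2), put
$$c_i=\min\{a_i,b_i\},\qquad K_j=\prod_{i>j}\sqrt{c_i/\mu_i},\qquad K=K_0,\qquad \Lambda=(2K^2)^k,\qquad\Gamma=2\Lambda^2.$$
The numbers $\Lambda$ and $\Gamma$ enter the complexity only through logarithms. Both $a_i$ and $b_i$ are at least $\ell$ and nonincreasing in $i$. Since $\max\{a_{i-1},b_{i-1}\}=a_ib_i/\mu_i$, we have
$$\max\{a_j,b_j\}=\ell K_j^2,\qquad \kappa_i\le c_i/\mu_i\le K^2.\tag{3}$$

### 3.2 Accelerated gradient descent with inexact gradients

Let $h$ be a function on a closed convex set $\mathcal U$, with minimizer $v^\star$, such that for all $v,v'\in\mathcal U$
$$\tfrac m2\|v'-v\|^2\le h(v')-h(v)-\langle g(v),v'-v\rangle\le\tfrac L2\|v'-v\|^2.\tag{4}$$
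We use the following form of Nesterov's method, with an approximation $\tilde g$ of $g$.

> **Algorithm 1.** $\mathrm{AGD}(\tilde g,\mathcal U,\bar v,L,m,R,\epsilon)$
>
> 1. Set $Q=L/m$, $\theta=1/(2\sqrt Q)$ and $T=\lceil2\sqrt Q\log(8QR^2/\epsilon^2)\rceil$.
> 2. Set $p_0=w_0=\mathcal P_{\mathcal U}[\bar v-\tilde g(\bar v)/(2L)]$.
> 3. For $t=0,\dots,T-1$:
>    - $v_t=(p_t+\theta w_t)/(1+\theta)$;
>    - $w_{t+1}=\mathcal P_{\mathcal U}[(1-\theta)w_t+\theta v_t-(2\theta/m)\tilde g(v_t)]$;
>    - $p_{t+1}=(1-\theta)p_t+\theta w_{t+1}$.
> 4. Output $p_T$.

**Theorem 3.4.** *Let $\bar v\in\mathcal U$, $\|\bar v-v^\star\|\le R$ and $0<\epsilon\le R$. Suppose that $\|\tilde g(v)-g(v)\|\le m\epsilon/(6Q)$ at every $v\in\mathcal U$ with $\|v-v^\star\|\le3\sqrt QR$. Then Algorithm 1 queries only such points, and $\|p_T-v^\star\|\le\epsilon$.*

## 4 Algorithm Components

The algorithm rests on two facts. The first describes how one round changes curvature. The second shows that each round has to pay only for the smaller of its two curvatures.

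### 4.1 Curvature of value functions

**Theorem 4.1.** *Let $V(p,w)$ be $(a,b)$-smooth on a product of closed convex sets and $\mu$-strongly convex in $w$, with $0<\mu\le\min\{a,b\}$. Let $w(p)$ minimize $V(p,\cdot)$.*

*(a) The functions $V+\frac{ab}{2\mu}\|p\|^2$ and $V+\frac{3ab}{2\mu}\|p\|^2-\frac\mu4\|w\|^2$ are jointly convex.*

*(b) The function $\min_wV(\cdot,w)$ is $(ab/\mu,b)$-smooth with gradient $\nabla_pV(p,w(p))$. The map $w(\cdot)$ is $(\sqrt{2ab}/\mu)$-Lipschitz.*

*(c) Conversely, let $a>0$ and $0<\mu<b$ be arbitrary. Every $(ab/\mu,b)$-smooth $\phi\in C^2(\mathbb R^d)$ equals $\min_w\phi^+(\cdot,w)$ for some $(a,b)$-smooth $\phi^+\in C^2(\mathbb R^{2d})$ that is $\mu$-strongly convex in $w$. If $\nabla\phi(0)=0$, then $\nabla\phi^+(0)=0$. If $\phi$ is a quadratic form, so is $\phi^+$.*

Recursion (2) is therefore exact, including its constants. Parts (a) and (b) give the upper bounds, and part (c) gives the lower bounds.

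**Corollary 4.2.** *Under Assumption 3.1, $V_i$ is $(a_i,b_i)$-smooth with $\nabla V_i(x_{\le i})=\nabla_{\le i}f(y^i(x_{\le i}))$, and $y^i$ is $\Lambda$-Lipschitz.*

### 4.2 Accelerated solver for anchored games

Call round $i$ *proximal* if $i<k$ and $s_{i+1}\ne s_i$. Otherwise call it *frozen*. By (2), a minimizing round has $c_i=a_i$ if it is proximal and $c_i=b_i$ if it is frozen. For a maximizing round the two cases are reversed.

Set $\lambda_i=4c_i$. Let $\mathcal U_i=\mathbb R^{d_i}$ for proximal rounds and $\mathcal U_i=\mathcal X_i$ for frozen ones. To *anchor* a proximal round at $u_i\in\mathcal U_i$, add $s_i\frac{\lambda_i}2\|x_i-u_i\|^2$ to $f$. To anchor a frozen round, fix $x_i=u_i$.

When rounds $1,\dots,j$ are anchored at $u=(u_1,\dots,u_j)$, the first-order conditions for $z\in\mathcal X$ are
$$\begin{aligned}
&\langle s_i\nabla_if(z),x_i-z_i\rangle\ge0\quad\forall x_i\in\mathcal X_i&&(i>j),\\
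&\langle s_i\nabla_if(z)+\lambda_i(z_i-u_i),x_i-z_i\rangle\ge0\quad\forall x_i\in\mathcal X_i&&(i\le j\text{ proximal}),\\
&z_i=u_i&&(i\le j\text{ frozen}).
\end{aligned}\tag{5}$$

**Theorem 4.3.** *Let Assumption 3.1 hold.*

*(a) System (5) has a unique solution $\zeta^j(u)$. It is $\Gamma$-Lipschitz in $u$, and $\zeta^0=z^\star$.*

*(b) Fix $j\ge1$ and $u=(u_1,\dots,u_{j-1})$. For $v\in\mathcal U_j$ put $z=\zeta^j(u,v)$ and*
$$g(v)=\begin{cases}\lambda_j(v-z_j)&\text{if round }j\text{ is proximal},\\ s_j\nabla_jf(z)&\text{if round }j\text{ is frozen}.\end{cases}\tag{6}$$
*Then some function $h$ on $\mathcal U_j$ satisfies (4) with $m=\mu_j/3$ and $L=\lambda_j$. Its minimizer $v^\star$ is block $j$ of $\zeta^{j-1}(u)$, and $\zeta^j(u,v^\star)=\zeta^{j-1}(u)$.*

Once the earlier rounds are anchored, rounds $1,\dots,j$ form a simultaneous convex-concave game with payoff $V_j$. Round $j$ can then be moved to the front, and choosing its anchor is a convex problem with condition number $12c_j/\mu_j$. This suggests the following recursion, in which $B=1728\,\Gamma K^4$.

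> **Algorithm 2.** $\mathrm{Solve}_j(u,\bar z,R,\epsilon)$
>
> 1. If $j=k$, start from $z=\bar z$, apply the following simultaneous update $\lceil\log_2(R/\epsilon)\rceil$ times, and output $z$:
>    - $z_i\leftarrow\mathcal P_{\mathcal X_i}[u_i-s_i\nabla_if(z)/\lambda_i]$ for proximal $i$;
>    - $z_i\leftarrow u_i$ for frozen $i$.
> 2. Otherwise let $i=j+1$. Define $\tilde g(v)$ by formula (6) for round $i$, evaluated at $z=\mathrm{Solve}_i((u,v),\bar z,BR,\epsilon/B)$.
> 3. Compute $\hat v=\mathrm{AGD}(\tilde g,\mathcal U_i,\bar z_i,\lambda_i,\mu_i/3,R,\epsilon/(2\Gamma))$.
> 4. Output $\mathrm{Solve}_i((u,\hat v),\bar z,BR,\epsilon/B)$.

**Theorem 4.4.** *Let Assumption 3.1 hold, and let $\bar z\in\mathcal X$, $\|\bar z-\zeta^j(u)\|\le R$ and $0<\epsilon\le R/2$. Then Algorithm 2 returns a point of $\mathcal X$ within distance $\epsilon$ of $\zeta^j(u)$. The number of oracle calls is at most*
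$$K_j\,\big(Ck^2\log(2K)+C\log(R/\epsilon)\big)^{k-j+1}.$$

## 5 Accelerating Sequential Convex-Concave Optimization

We first state the upper bound, then the matching lower bound, and then evaluate both for alternating play.

### 5.1 Upper bound

The final algorithm restarts $\mathrm{Solve}_0$. It estimates the distance to the solution from a single gradient.

> **Algorithm 3.** $\text{Sequential-APPA}(\bar z,\epsilon)$
>
> 1. Set $z=\bar z$.
> 2. Repeat $\lceil\log_2(1/\epsilon)\rceil$ times:
>    - set $z_i^+=\mathcal P_{\mathcal X_i}[z_i-s_i\nabla_if(z)/\ell]$ for all $i$, and $r=\|z-z^+\|$;
>    - if $r>0$, set $z\leftarrow\mathrm{Solve}_0(\emptyset,z,2\Gamma^kr,r/6)$.
> 3. Output $z$.

**Theorem 5.1.** *Under Assumption 3.1, for any order of play and any $\epsilon\in(0,1)$, Algorithm 3 returns an $\epsilon$-solution. The number of oracle calls is at most*
$$\big(Ck^2\log(2K)\big)^{k+1}\,K\,\lceil\log_2(1/\epsilon)\rceil.$$

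In a minimizing round, backward induction pays $\sqrt{b_i/\mu_i}$, whereas Algorithm 3 pays $\sqrt{\min\{a_i,b_i\}/\mu_i}$. There is a saving whenever the turn passes to the opponent, and these savings multiply.

### 5.2 Lower bound

**Theorem 5.2.** *Fix any order of play, any $\kappa_1,\dots,\kappa_k\ge2$ and any $\epsilon\in(0,1)$. Suppose that a randomized algorithm makes at most $N$ oracle calls. Suppose also that $\mathbb E\|\hat z-z^\star\|\le\epsilon\|\bar z-z^\star\|$ for every starting point and every unconstrained quadratic game satisfying Assumption 3.1. Then*
$$N\ge2^{-k(k+1)(k+3)/2}\,K\log(1/\epsilon).$$

The hard game is built from the first round inward. We start with a chain for $V_1$ and write each $V_{i-1}$ as the value function of a less curved function $V_i$. In doing so we replace each link of the chain by about $\sqrt{c_i/\mu_i}$ links. An oracle call advances by only one link, so these factors multiply, just as the loop lengths of Algorithm 2 do.

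### 5.3 Alternating play

**Corollary 5.3.** *If the players alternate and all $\kappa_i\ge2$, then for $\epsilon\le1/2$ the deterministic and randomized complexities are both*
$$\tilde\Theta\Big(\prod_{i=1}^k\kappa_i^{F_i/2}\,\log\frac1\epsilon\Big).$$
*If all $\kappa_i=\kappa$, halving the distance to the solution costs $\kappa^{(1+o(1))F_{k+2}/2}$ calls as $k\to\infty$.*

The second statement shows that the hidden factors do not affect the leading exponent even in long games.

## 6 Accelerating Sequential Optimization with a Nonconvex First Round

In this section $k\ge2$, $s_1=1$, $\mathcal X_1=\mathbb R^{d_1}$ and $\Phi=V_1$. We impose Assumption 3.1 without the convexity requirement in round 1. The numbers $c_1$ and $K_1$ do not involve $\mu_1$. To define $K$, $\Lambda$ and $\Gamma$, we formally set $\mu_1=\ell$.

The algorithm is given bounds
$$\Delta\ge\Phi(\bar z_1)-\inf\Phi,\qquad R\ge\|\bar z-y^1(\bar z_1)\|.$$
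It replaces the outermost accelerated loop by normalized gradient steps on the first anchor.

> **Algorithm 4.** $\text{Sequential-PPA}(\bar z,\Delta,R,\epsilon)$
>
> 1. Set $u=\bar z_1$, $z=\bar z$, $\eta=\epsilon/(4\ell\Lambda)$ and $\rho=R+\Lambda\sqrt{2\Delta/\lambda_1}$.
> 2. While $\rho>\eta$, set $z\leftarrow\mathrm{Solve}_1(u,z,\rho,\rho/2)$ and $\rho\leftarrow\rho/2$.
> 3. While $\|\nabla_1f(z)\|>\epsilon/2$:
>    - $u\leftarrow u-\frac{\epsilon}{4\lambda_1}\nabla_1f(z)/\|\nabla_1f(z)\|$;
>    - $z\leftarrow\mathrm{Solve}_1(u,z,2\Gamma\Lambda\eta,\eta)$.
> 4. Output $\hat x=z_1$.

**Theorem 6.1.** *The output of Algorithm 4 satisfies $\|\nabla\Phi(\hat x)\|\le\epsilon$. The number of oracle calls is at most*
$$\big(Ck^2\log(2K)\big)^{k+1}K_1\Big(\frac{c_1\Delta}{\epsilon^2}+\log\Big(2+\frac{\ell R}\epsilon\Big)\Big).$$

**Theorem 6.2.** *Let $\kappa_2,\dots,\kappa_k\ge2$ and $\epsilon^2\le4^{-k(k+3)}c_1\Delta/292$. Every deterministic algorithm that guarantees $\|\nabla\Phi(\hat x)\|\le\epsilon$ needs at least*
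$$\frac{2^{-k(k+3)^2/2}}{146}\,K_1\frac{c_1\Delta}{\epsilon^2}$$
*oracle calls in the worst case, even on unconstrained games with $R=0$.*

**Corollary 6.3.** *For alternating play, under the conditions of Theorem 6.2 and apart from the initialization term, the deterministic complexity is*
$$\tilde\Theta\Big(\frac{\ell\Delta}{\epsilon^2}\prod_{i=2}^k\kappa_i^{(F_i+F_{i-2})/2}\Big).$$

The exponents are half the Lucas numbers $1,3,4,7,11,\dots$. The first one gives the known nonconvex-strongly-concave rate.

## 7 Conclusions

Recursion (2) determines the gradient complexity of sequential zero-sum games for every order of play. It yields a polynomial improvement over accelerated backward induction and shows that no further polynomial improvement is possible in high dimension.

Two gaps remain. Our upper bounds contain $k+1$ logarithms of $K$, so they do not improve the known log-free bounds for one or two rounds. We do not know whether these logarithms can be removed in general. Also, Theorem 6.2 covers only deterministic algorithms. Appendix A shows that strong convexity cannot simply be weakened to convexity once $k\ge3$.

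## A Additional Result for Merely Convex Rounds

For two rounds on bounded sets, convexity and concavity alone give a dimension-free $O(1/\epsilon)$ rate. This fails for three rounds.

**Proposition A.1.** *For every deterministic algorithm that makes at most $d-2$ calls, there is a $4$-smooth min-max-min game on three unit balls of $\mathbb R^d$ in which each $V_i$ is affine in $x_i$ and $V_1(\hat x_1)-\min V_1=1$.*

*Proof.* Answer every query with zero value and zero gradient. Then choose unit vectors $e_1,e_2,e_3$, with $e_i$ orthogonal to block $i$ of all queries and of the output. Let $p,q,r$ denote $\langle e_i,x_i\rangle$ for $i=1,2,3$, and set $f=p(q+r-qr)$.

This function agrees with all the answers. Its Hessian in $(p,q,r)$ has absolute row sums at most $4$. Moreover $V_2=pq-|p|(1-q)$ and $V_1=p$. The output has $p=0$, whereas $\min V_1=-1$. ∎

## B Proofs for Algorithm Components

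### B.1 Proof of Theorem 3.4

Let $\eta=m\epsilon/(6Q)$. At a point $v$ where the gradient error is at most $\eta$, put $l_v(p)=h(v)+\langle\tilde g(v),p-v\rangle$. By (4) and Young's inequality,
$$l_v(p)+\tfrac m4\|p-v\|^2-\tfrac{\eta^2}m\le h(p)\le l_v(p)+L\|p-v\|^2+\tfrac{\eta^2}m.\tag{7}$$
Define $E_t=h(p_t)-h(v^\star)+\frac m4\|w_t-v^\star\|^2$. The point $p_0$ minimizes $l_{\bar v}+L\|\cdot-\bar v\|^2$ over $\mathcal U$. Comparing it with $v^\star$ and using (7) gives
$$E_0\le h(p_0)-h(v^\star)+L\|p_0-v^\star\|^2\le LR^2+2\eta^2/m.$$

Suppose that (7) holds at $v_t$. Write $l=l_{v_t}$ and $\bar w=(1-\theta)w_t+\theta v_t$. Then $p_{t+1}-v_t=\theta(w_{t+1}-\bar w)$ and $L\theta^2=m/4$. Also, $w_{t+1}$ minimizes $\theta l+\frac m4\|\cdot-\bar w\|^2$ over $\mathcal U$. Hence
$$\begin{aligned}h(p_{t+1})&\le(1-\theta)l(p_t)+\theta l(w_{t+1})+\tfrac m4\|w_{t+1}-\bar w\|^2+\tfrac{\eta^2}m\\&\le(1-\theta)l(p_t)+\theta l(v^\star)+\tfrac m4\|v^\star-\bar w\|^2-\tfrac m4\|v^\star-w_{t+1}\|^2+\tfrac{\eta^2}m.\end{aligned}$$
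Now use $\|v^\star-\bar w\|^2\le(1-\theta)\|v^\star-w_t\|^2+\theta\|v^\star-v_t\|^2$ and the left side of (7). This gives $E_{t+1}\le(1-\theta)E_t+2\eta^2/m$. So, as long as all earlier answers were accurate,
$$\max\{\|p_t-v^\star\|^2,\|w_t-v^\star\|^2\}\le4E_t/m\le4Q(1-\theta)^tR^2+\epsilon^2/2.$$
The right side is at most $9QR^2$, so the answer at $v_t$ is accurate and the induction continues. At $t=T$ the right side is at most $\epsilon^2$. ∎

### B.2 Proof of Theorem 4.1

**Part (a).** We check convexity on the segment from $(p,w)$ to $(p',w')$. This is immediate if $p=p'$ or $w=w'$, since $ab/\mu\ge a$.

Otherwise, restrict $V$ to the planar rectangle $[p,p']\times[w,w']$ and mollify it in the interior. The mollified function has a Hessian $\begin{pmatrix}\alpha&\beta\\\beta&\gamma\end{pmatrix}$ with eigenvalues in $[-a,b]$ and with $\gamma\ge\mu$. Its determinant is therefore at least $-ab$, and
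$$(\alpha+ab/\mu)\gamma-\beta^2\ge-ab+ab=0.$$
Thus adding $\frac{ab}{2\mu}\|p\|^2$ makes the mollified function convex. Passing to the limit and using continuity up to the boundary proves the first claim.

For the second claim, apply the first to $V-\frac\mu4\|w\|^2$. This function is $(a+\mu/2,b)$-smooth and $(\mu/2)$-strongly convex in $w$, and $(a+\mu/2)b/(\mu/2)\le3ab/\mu$.

**Part (b).** Let $\bar V=\min_wV$ and $G=\nabla_pV(p,w(p))$. Part (a), the optimality of $w(p)$ and the upper curvature bound give
$$-\tfrac{ab}{2\mu}\|p'-p\|^2\le\bar V(p')-\bar V(p)-\langle G,p'-p\rangle\le V(p',w(p))-\bar V(p)-\langle G,p'-p\rangle\le\tfrac b2\|p'-p\|^2.$$
This proves the smoothness claim. It also gives
$$\tfrac\mu2\|w(p)-w(p')\|^2\le V(p',w(p))-\bar V(p')\le\tfrac{ab}\mu\|p'-p\|^2.$$

**Part (c).** Choose $\sigma,\tau>0$ with $\sigma^2=\frac{a+\mu}{a+b}$ and $\tau^2=\frac{b-\mu}{a+b}$. Then $\sigma^2+\tau^2=1$ and $b\sigma^2-a\tau^2=\mu$. Put $\nu=b/\tau^2>b$ and define
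$$\psi(y)=\max_p\big\{\phi(p)-\tfrac\nu2\|p-y\|^2\big\},\qquad\phi^+(p,w)=\tfrac b2\|\tau p+\sigma w\|^2+\psi\big(\sigma(\sigma p-\tau w)\big).$$

The maximization is strongly concave, and its solution $p$ is determined by $y=p-\nabla\phi(p)/\nu$. Hence $\psi\in C^2$, with $\nabla\psi(y)=\nabla\phi(p)$ and $\nabla^2\psi(y)=H(I-H/\nu)^{-1}$ for $H=\nabla^2\phi(p)$.

The increasing map $t\mapsto\sigma^2t/(1-t/\nu)$ sends $-ab/\mu$ to $-a$ and $b$ to $b$. So $\psi(\sigma\,\cdot)$ is $(a,b)$-smooth. The change of variables $(p,w)\mapsto(\tau p+\sigma w,\sigma p-\tau w)$ is orthogonal, so $\phi^+$ is $(a,b)$-smooth as well. Its curvature in $w$ is at least $b\sigma^2-a\tau^2=\mu$.

With $y=\sigma(\sigma p-\tau w)$ we have $\phi^+(p,w)=\frac\nu2\|p-y\|^2+\psi(y)\ge\phi(p)$. Equality holds for the $w$ that gives $y=p-\nabla\phi(p)/\nu$. The last two assertions follow from the formulas for $\psi$ and $\nabla\psi$. ∎

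### B.3 Proof of Corollary 4.2

Apply Theorem 4.1(b) to $s_iV_i$ for $i=k,k-1,\dots$. This gives (2) and the gradient formula. By (3), appending the optimal move of round $j$ multiplies squared distances by at most $1+2a_jb_j/\mu_j^2\le3K^4$. At most $k$ moves are appended. ∎

### B.4 Proof of Theorem 4.3

**Part (a).** Consider the conditions in (5) for $i=k,k-1,\dots,j+1$ in turn. By Corollary 4.2, each says that $z_i$ is the optimal reply to $z_{<i}$. Together they are equivalent to $z=y^j(z_{\le j})$. This settles $j=0$.

For $j\ge1$, fix the frozen blocks among rounds $1,\dots,j$ at their anchors. Let $p$ collect the proximal minimizing blocks and $q$ the proximal maximizing blocks. The remaining conditions form the variational inequality for a saddle point in $(p,q)$ of
$$V_j+\sum_{i\le j\text{ proximal}}s_i\tfrac{\lambda_i}2\|x_i-u_i\|^2.$$
Blocks of $p$ have $\lambda_i=4a_i\ge4a_j$, and blocks of $q$ have $\lambda_i=4b_i\ge4b_j$. The operator of the variational inequality is therefore $3\ell$-strongly monotone. It is Lipschitz by Corollary 4.2, so the solution exists and is unique.

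Changing $u$ to $u'$ changes the operator at any point by at most $(\ell\Lambda+4\ell K^2)\|u-u'\|\le3\ell\Lambda\|u-u'\|$. So $(p,q)$ is $\Lambda$-Lipschitz in $u$, and $z_{\le j}$ is $2\Lambda$-Lipschitz. Composing with $y^j$ gives the constant $\Gamma$.

**Part (b).** Replacing $f$ by $-f$ and reversing all signs leaves (5) and (6) unchanged. We may therefore assume $s_j=1$. Now let $p,q$ collect only the proximal blocks before round $j$, write $x=x_j$, and put
$$\Psi(p,q,x)=V_j+\sum_{i<j\text{ proximal}}s_i\tfrac{\lambda_i}2\|x_i-u_i\|^2.$$
For each $x\in\mathcal X_j$ this function has a saddle point $(p_x,q_x)$. Let $W(x)$ be its value, and let $G(x)=\nabla_x\Psi(p_x,q_x,x)$.

Blocks of $p$ have $\lambda_i\ge4a_{j-1}=4a_jb_j/\mu_j$. By Theorem 4.1(a), $\Psi-\frac{\mu_j}4\|x\|^2$ is jointly convex in $(p,x)$. With the optimality of $p_x$, this gives
$$W(x')\ge\min_p\Psi(p,q_x,x')\ge W(x)+\langle G(x),x'-x\rangle+\tfrac{\mu_j}4\|x'-x\|^2.$$
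Blocks of $q$ have $\lambda_i\ge b_j$, which cancels the upper curvature of $V_j$ in those blocks. With the optimality of $q_x$, this gives
$$W(x')\le\max_q\Psi(p_x,q,x')\le W(x)+\langle G(x),x'-x\rangle+\tfrac{b_j}2\|x'-x\|^2.$$

If round $j$ is frozen, then $b_j=c_j$ and $G=g$, so we take $h=W$.

If round $j$ is proximal, take the Moreau envelope $h(v)=\min_{x\in\mathcal X_j}\{W(x)+\frac{\lambda_j}2\|x-v\|^2\}$. It is $\lambda_j$-smooth, and it is strongly convex with modulus $(2/\mu_j+1/\lambda_j)^{-1}\ge\mu_j/3$. Its gradient is $\lambda_j(v-x)$, where $x$ attains the minimum. The optimality condition for $x$ is the condition for round $j$ in (5). Hence $x$ is block $j$ of $\zeta^j(u,v)$, and $\nabla h=g$.

Finally, let $v^\star$ be block $j$ of $\zeta^{j-1}(u)$. The point $\zeta^{j-1}(u)$ satisfies (5) with anchors $(u,v^\star)$, so it equals $\zeta^j(u,v^\star)$. In both cases it follows that $\langle g(v^\star),v-v^\star\rangle\ge0$ on $\mathcal U_j$. Thus $v^\star$ minimizes $h$. ∎

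### B.5 Proof of Theorem 4.4

We use downward induction on $j$. For $j=k$, the update is a $\frac14$-contraction of $\mathcal X$ because $\lambda_i\ge4\ell$. Its fixed point is $\zeta^k(u)$.

Let $j<k$ and $i=j+1$. Take $h$ and $v^\star$ from Theorem 4.3(b) for round $i$. Then $\|\bar z_i-v^\star\|\le R$ and $Q=12c_i/\mu_i\le12K^2$, so $B\ge12\Gamma Q^2$. If $\|v-v^\star\|\le3\sqrt QR$, then
$$\|\bar z-\zeta^i(u,v)\|\le R+3\Gamma\sqrt QR\le BR.$$
The recursive call is therefore valid, and
$$\|\tilde g(v)-g(v)\|\le\frac{\lambda_i\epsilon}B\le\frac{\mu_i/3}{6Q}\cdot\frac\epsilon{2\Gamma}.$$
Theorem 3.4 gives $\|\hat v-v^\star\|\le\epsilon/(2\Gamma)$. The output is thus within $\epsilon/B+\epsilon/2\le\epsilon$ of $\zeta^j(u)$.

In every recursive call, the ratio of radius to accuracy is at most $B^{2k}R/\epsilon$, and $\log B=O(k\log(2K))$. Let $\mathcal L=k^2\log(2K)+\log(R/\epsilon)$. The loop for round $i$ makes $O(\sqrt{c_i/\mu_i}\,\mathcal L)$ recursive calls and gradient evaluations. The innermost loop makes $O(\mathcal L)$ gradient evaluations. Multiplying these counts gives the bound. ∎

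## C Proofs for Sequential Convex-Concave Settings

### C.1 Proof of Theorem 5.1

We show that the residual $r$ in Algorithm 3 satisfies
$$r/3\le\|z-z^\star\|\le2\Gamma^kr.\tag{8}$$
Given (8), Theorem 4.4 shows that each repetition halves the distance to $z^\star$. In each call the logarithm of radius over accuracy is $O(k^2\log(2K))$, so the theorem follows.

The left inequality holds because $z\mapsto z^+$ is $2$-Lipschitz and fixes $z^\star$.

For the right inequality, put $\hat y^i=y^i(z^+_{\le i})$ and $e_i=\|\hat y^i-z\|+r$. Then $e_k=2r$ and $\hat y^0=z^\star$. The projection inequality for $z_i^+$ and the smoothness of $f$ give
$$\langle s_i\nabla_if(\hat y^i),x_i-z_i^+\rangle\ge-\ell e_i\|x_i-z_i^+\|\qquad\forall x_i\in\mathcal X_i.$$
The vector $s_i\nabla_if(\hat y^i)$ is the gradient at $z_i^+$ of the $\mu_i$-strongly convex function $s_iV_i(z^+_{<i},\cdot)$. The minimizer of that function is therefore within $\kappa_ie_i$ of $z_i^+$. Hence $\|\hat y^{i-1}-\hat y^i\|\le\Lambda\kappa_ie_i$, and $e_{i-1}\le(1+\Lambda K^2)e_i\le\Gamma e_i$. This proves (8). ∎

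### C.2 Proof of Theorem 5.2

We divide the proof into three parts. Part I states a construction that is also used for Theorem 6.2. Part II applies it to a quadratic, and Part III derives the bound. By symmetry we assume $s_1=1$.

**Part I.** A *chain of weight $\omega$* is a function whose coordinates are partitioned into ordered *cells* $z^{(0)},\dots,z^{(m)}$ and which has the form
$$V(z)=\sum_{r=0}^m\phi_r(z^{(r)})-\omega\sum_{r=1}^m\tau_rp_rq_r.$$
Here $\phi_r\in C^2$, $\nabla\phi_r(0)=0$ and $\tau_r=\pm1$. The variable $p_r$ is a coordinate of cell $r-1$, and $q_r$ is a coordinate of cell $r$. We call the terms of the second sum *links*. A cell may contain coordinates from several rounds.

If $z$ vanishes on the cells numbered $t$ and higher, then $\nabla V(z)$ vanishes on the cells numbered $t+1$ and higher. This remains true after adding a linear function of cell $0$.

Set
$$\delta=4^{-k-3},\qquad\omega_i=\delta^{k-i+1}c_i,\qquad n_i=\big\lceil\sqrt{\omega_i/\mu_i}\,\big\rceil,\qquad D=\prod_{i=2}^kn_i.$$

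**Lemma C.1.** *Let $\kappa_2,\dots,\kappa_k\ge2$. Let $V$ be a chain of weight $\omega_1$ with scalar cells $\xi_0,\dots,\xi_m$ and $(\frac34a_1,\frac34b_1)$-smooth cell functions. Then there is an unconstrained game with $x_1=\xi$ and the following properties.*

1. *The payoff $f$ is an $\ell$-smooth chain in which $\xi_r$ lies in cell $rD$.*
2. *Rounds $2,\dots,k$ satisfy Assumption 3.1, and $V_1=V$.*
3. *If $V$ is a quadratic form, so is $f$.*

Since $\nabla f(0)=0$, we have $y^1(0)=0$. Adding an affine function of $\xi_0$ to $f$ adds the same function to $V_1$ and does not affect the later rounds.

We also need the matrix $A=A_n(\omega,\mu)$ defined by
$$w^\top Aw=\mu\sum_{t=0}^nw_t^2+\omega\sum_{t=1}^n(w_t-w_{t-1})^2.$$
Define $\vartheta>0$ by $2\cosh\vartheta=2+\mu/\omega$, so that $\vartheta\le\sqrt{\mu/\omega}$. The vector $w_t=\cosh(\vartheta(n+\frac12-t))$ satisfies $(Aw)_t=0$ for $t\ge1$ and $(Aw)_0>0$. Column $0$ of $A^{-1}$ is thus a positive multiple of $w$. Its entries decrease, and
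$$(A^{-1})_{00}/(A^{-1})_{n0}\le\exp\big(n\sqrt{\mu/\omega}\big).\tag{9}$$

**Part II.** Apply Lemma C.1 to $V(\xi)=\frac12\xi^\top A_m(\omega_1,\mu_1)\xi$. This is allowed because the cell curvatures lie between $0$ and $\mu_1+2\omega_1\le\frac34b_1$. Then subtract $\xi_0$ from the payoff.

The result is a game $f(z)=\frac12z^\top Hz-\xi_0$ satisfying Assumption 3.1. Its optimal first move $\xi^\star$ is column $0$ of $A_m(\omega_1,\mu_1)^{-1}$. By Corollary 4.2 and (9),
$$\|z^\star\|\le\Lambda\|\xi^\star\|\le\Lambda\sqrt{m+1}\,\exp\big(m\sqrt{\mu_1/\omega_1}\big)\,\xi_m^\star.\tag{10}$$

**Lemma C.2.** *Consider any randomized algorithm that starts at $0$ and makes at most $mD$ calls. There is an unconstrained quadratic game satisfying Assumption 3.1 whose solution has norm $\|z^\star\|$ and on which the expected distance from the output to the solution is at least $\xi_m^\star/2$.*

**Part III.** Run the given algorithm $t$ times, starting each run at the previous output. This uses at most $tN$ calls and has expected relative error at most $\epsilon^t$. Take $m=\lfloor tN/D\rfloor+1$. Lemma C.2 and (10) give
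$$\epsilon^t\ge\frac{\exp(-m\sqrt{\mu_1/\omega_1})}{2\Lambda\sqrt{m+1}}.$$
Take logarithms, divide by $t$ and let $t\to\infty$. We obtain
$$N\ge D\sqrt{\omega_1/\mu_1}\,\log(1/\epsilon)\ge\delta^{k(k+1)/4}K\log(1/\epsilon),$$
which is the stated bound. ∎

### C.3 Proof of Corollary 5.3

Under alternation, each step of (2) keeps the larger entry of the pair, and that entry becomes the smaller one. By (3), $c_i=\ell K_{i+1}^2$, where $K_{k+1}=K_k=1$. Hence
$$K_{i-1}=\sqrt{\kappa_i}\,K_iK_{i+1},\qquad\text{and so}\qquad K_j=\prod_{i>j}\kappa_i^{F_{i-j}/2}.\tag{11}$$
Theorems 5.1 and 5.2 now give the first claim.

For equal condition numbers, $\log K=\frac12(F_{k+2}-1)\log\kappa$. The extra factors in the two theorems have logarithm $O(k^3+k\log\log(4K))=o(\log K)$. This gives the second claim. ∎

For comparison, backward induction pays $\sqrt{\kappa_i}\,K_i$ in round $i$. By (11), the product of these factors is $\prod_i\kappa_i^{F_{i+1}/2}$, as listed in Table 1.

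## D Proofs for Nonconvex Settings

### D.1 Proof of Theorem 6.1

Convexity of round 1 was not used in Corollary 4.2 for $i\ge1$, in Theorem 4.3(a) for $j\ge1$, or in Theorem 4.3(b) for $j\ge2$. So Theorem 4.4 applies to $\mathrm{Solve}_1$.

Let $x(u)$ be the first block of $\zeta^1(u)$, so that $\zeta^1(u)=y^1(x(u))$. Put
$$h(u)=\Phi(x(u))+\tfrac{\lambda_1}2\|x(u)-u\|^2,\qquad g(u)=\nabla\Phi(x(u))=\nabla_1f(\zeta^1(u)).$$
If round 1 is frozen, then $x(u)=u$ and $b_1=c_1$. If it is proximal, then $x(u)$ minimizes $\Phi+\frac{\lambda_1}2\|\cdot-u\|^2$ and $g(u)=\lambda_1(u-x(u))$. In both cases
$$\inf\Phi\le h(u)\le\Phi(u),\qquad h(u')\le h(u)+\langle g(u),u'-u\rangle+\tfrac{\lambda_1}2\|u'-u\|^2.\tag{12}$$

At the start, $\frac{\lambda_1}2\|x(u)-u\|^2\le\Delta$, so $\|\bar z-\zeta^1(u)\|\le\rho$. Step 2 therefore ends with $\|z-\zeta^1(u)\|\le\eta$. It takes $O(k\log(2K)+\log(2+\ell R/\epsilon)+\ell\Delta/\epsilon^2)$ repetitions.

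An update of $u$ moves $\zeta^1(u)$ by at most $\Gamma\epsilon/(4\lambda_1)\le\Gamma\Lambda\eta$. So Step 3 maintains $\|z-\zeta^1(u)\|\le\eta$. By Corollary 4.2, both $\nabla_1f(z)$ and $\nabla\Phi(z_1)$ are then within $\epsilon/4$ of $g(u)$. At termination this gives $\|\nabla\Phi(z_1)\|\le\epsilon$.

Before termination, (12) shows that each update lowers $h$ by at least
$$\frac{\epsilon^2}{16\lambda_1}-\frac{\epsilon^2}{32\lambda_1}=\frac{\epsilon^2}{128c_1}.$$
There are thus at most $128c_1\Delta/\epsilon^2$ updates. Each call to $\mathrm{Solve}_1$ costs at most $K_1(Ck^2\log(2K))^k$. ∎

### D.2 Proof of Theorem 6.2

**Part I.** We first build a nonconvex chain, in the spirit of Carmon et al. (2021). Let $\chi:\mathbb R\to[0,12]$ be a $C^1$ function with $|\chi'|\le18$ that equals $12$ on $(-\infty,-1]\cup[1,4]$ and vanishes on $\{0\}\cup[5,\infty)$. Cubic interpolation gives such a function. With the conventions $\xi_{-1}=5$ and $\xi_{m+1}=0$, set
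$$\varphi(\xi_0,\dots,\xi_m)=\frac12\sum_{t=0}^{m+1}(\xi_t-\xi_{t-1})^2-\sum_{t=0}^m\int_0^{\xi_t}\chi.$$
Then $\varphi(0)-\inf\varphi\le73(m+1)$.

We claim that $\xi_m=0$ implies $\|\nabla\varphi(\xi)\|>1$. Suppose not. Then
$$-\partial_t\varphi=\xi_{t-1}-2\xi_t+\xi_{t+1}+\chi(\xi_t)\le1\qquad(0\le t\le m).\tag{13}$$
If the smallest coordinate were at most $-1$, the left side would be at least $12$ there. So all $\xi_t>-1$.

Let $t\in\{-1,\dots,m-1\}$ be the last index with $\xi_t\ge1$. Inequality (13) at $t+1$ gives $\xi_t\le1+2\xi_{t+1}-\xi_{t+2}\le4$. Hence $t\ge0$ and $\chi(\xi_t)=12$. The left side of (13) at $t$ is then at least $-1-8-1+12=2$, a contradiction.

Now put
$$\Phi(\xi)=\frac{\epsilon^2}{\omega_1}\varphi\Big(\frac{\omega_1\xi}\epsilon\Big),\qquad m=\Big\lfloor\frac{\omega_1\Delta}{73\epsilon^2}\Big\rfloor-1\ge\frac{\omega_1\Delta}{146\epsilon^2}.$$
Then $\Phi(0)-\inf\Phi\le\Delta$, and $\|\nabla\Phi(\xi)\|>\epsilon$ whenever $\xi_m=0$. Up to an affine function of $\xi_0$, the function $\Phi$ is a chain of weight $\omega_1$. Its cell curvatures have absolute value at most $20\omega_1\le\frac34c_1$. Lemma C.1 gives a game $f$ with $V_1=\Phi$ and $y^1(0)=0$.

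**Part II.** We apply the standard resisting oracle to an algorithm that starts at $0$ and makes $T\le mD$ calls. Let $U=\operatorname{diag}(U_1,\dots,U_k)$, where $U_i$ has orthonormal columns and $T+1$ more rows than columns. Set
$$\tilde f(z)=f(U^\top z)+\sum_{i\ge2}s_i\tfrac{\mu_i}2\|z_i-U_iU_i^\top z_i\|^2.$$
This game has the same parameters as $f$, and its first value function is $\Phi(U_1^\top\cdot)$.

At query $t$, choose the columns for cell $t-1$ orthogonal to the earlier columns and to the corresponding blocks of all queries so far. All later columns will also be orthogonal to these queries. By the chain property, the answer depends only on the columns already chosen.

At the end, choose the remaining columns orthogonal to the output as well. They include the column of $\xi_m$, which lies in cell $mD$. The output therefore has gradient norm greater than $\epsilon$. Finally,
$$mD\ge\frac{\delta^{k+k(k-1)/4}}{146}\,K_1\frac{c_1\Delta}{\epsilon^2},$$
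which is the stated bound. ∎

### D.3 Proof of Corollary 6.3

By Appendix C.3, $c_1K_1=\ell K_2^2K_1$. By (11), the exponent of $\kappa_i$ in this product is $F_{i-2}+F_{i-1}/2=(F_i+F_{i-2})/2$. ∎

## E Proofs of Technical Lemmas

### E.1 Proof of Lemma C.1

Put $\rho_i=1-4^{-i}$. Starting from $V_1=V$, we construct chains $V_i$ of weight $\omega_i$ with $(\rho_ia_i,\rho_ib_i)$-smooth cell functions. Suppose that $V_{i-1}$ is given and that round $i$ minimizes. For a maximizing round, apply the same step to $-V_{i-1}$ and negate the result. Abbreviate $a_i,b_i,\mu_i,\omega_i,n_i$ to $a,b,\mu,\omega,n$. All new coordinates belong to round $i$.

**Cells.** Each cell function of $V_{i-1}$ is $(\rho_{i-1}ab/\mu,\rho_{i-1}b)$-smooth. Replace it by the function from Theorem 4.1(c) with parameters $(\sqrt{\rho_{i-1}}\,a,\sqrt{\rho_{i-1}}\,b,\mu)$. This is allowed because $\mu\le b/2<\sqrt{\rho_{i-1}}\,b$. The new coordinates stay in the same cell.

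**Links.** Let $A=A_n(\omega,\mu)$, and put
$$\alpha=(A^{-1})_{00}=(A^{-1})_{nn},\qquad\beta=(A^{-1})_{n0},\qquad\sigma^2=\omega_{i-1}/\beta,\qquad\gamma=\sigma^2\alpha.$$
Replace each link $-\omega_{i-1}\tau pq$ by
$$\tfrac\gamma2(p^2+q^2)+\tfrac12w^\top Aw-\sigma(pw_0+\tau qw_n),$$
with new coordinates $w_0,\dots,w_n$. This expression is $\mu$-strongly convex in $w$. Its minimum over $w$ is $-\sigma^2\beta\tau pq$, which is exactly the original link.

The resulting function $V_i$ is $\mu$-strongly convex in the new coordinates, and its minimum over them is $V_{i-1}$. Put $w_0$ in the cell of $p$ and $w_n$ in the cell of $q$. Make each of $w_1,\dots,w_{n-1}$ a new cell. Then $V_i$ is a chain of weight $\omega$, and each old link has become $n$ links.

**Curvature.** If $\mu\le\omega$, then $n\le2\sqrt{\omega/\mu}$, and (9) gives $\alpha/\beta\le e^2$. If $\mu>\omega$, then $n=1$ and $\alpha/\beta=1+\mu/\omega$. In both cases $\alpha/\beta\le8c_i/\omega$. Hence
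$$\gamma\le8\omega_{i-1}c_i/\omega_i=8\delta c_{i-1}\le8\delta b.$$

Each old cell receives at most two terms of the form
$$\tfrac\gamma2p^2\pm\sigma pw+\tfrac{\mu+\omega}2w^2,$$
where $w$ is an end coordinate of an inserted path. Since $\alpha\ge1/A_{00}$, we have $\sigma^2\le\gamma(\mu+\omega)$. The Hessian of such a term therefore lies between $0$ and $\operatorname{diag}(3\gamma,\frac32(\mu+\omega))$.

Note that $\sqrt{\rho_{i-1}}\le1-2\cdot4^{-i}$. The curvature of an enlarged cell is thus at least $-\rho_ia$ and at most
$$\max\big\{\sqrt{\rho_{i-1}}\,b+48\delta b,\ \tfrac32(\mu+\omega)\big\}\le\rho_ib.$$
Here we used $48\delta\le4^{-i}$, $\mu\le b/2$, $\omega\le\delta b$ and $\rho_i\ge15/16$. Each new scalar cell has curvature $\mu+2\omega\le\rho_ib$. All cell gradients still vanish at the origin, and quadratic forms remain quadratic forms. This completes the induction.

Take $f=V_k$. Each coordinate lies in at most two links, so $\|\nabla^2f\|\le\rho_k\ell+2\delta\ell\le\ell$. Each original link has become $D$ links, so $\xi_r$ lies in cell $rD$. ∎

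### E.2 Proof of Lemma C.2

Let $d$ be the number of coordinates of $f$. Put $T=mD$ and $M=2d(T+1)$, and let $e$ be the first basis vector of $\mathbb R^M$. On $d\times M$ matrices define
$$\bar f(Z)=\tfrac12\operatorname{tr}(Z^\top HZ)-Z_{\xi_0,1}.$$
Each row inherits the round and the cell of the corresponding coordinate of $f$. This game is the direct sum of $f$ and $M-1$ copies of its quadratic part. It satisfies Assumption 3.1, and its solution is $z^\star e^\top$.

Let $O=\operatorname{diag}(O_1,\dots,O_k)$ consist of independent uniformly random orthogonal maps, one on the space of each round. We run the algorithm on $\bar f\circ O$, with its random seed fixed.

**Revealing $O$.** We generate $O$ during the run. At each moment $O_i$ is known on a subspace, with image $\mathcal B_i$. Conditionally on the past, it is uniform among the orthogonal maps that agree with this information. Draw independent standard Gaussian $d\times M$ matrices $G_1,\dots,G_{T+1}$ in advance. Query $t$, at a point $x$, is handled in two steps.

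1. If $x_i$ has a nonzero component orthogonal to the known subspace, map its direction to the normalized projection of block $i$ of $G_t$ onto $\mathcal B_i^\perp$. After doing so for every $i$, the matrix $Z=Ox$ is determined, and so are $\bar f(Z)$ and $Y=\nabla\bar f(Z)$.
2. If block $i$ of $Y$ has a nonzero component orthogonal to $\mathcal B_i$, draw the preimage of its direction uniformly from the unit vectors orthogonal to the known subspace, using separate randomness. The answer $O^\top Y$ is now determined.

Both steps sample from the correct conditional law. We treat the output by Step 1 with $G_{T+1}$, and then complete $O$ uniformly.

**Progress.** Let $\mathcal G\subseteq\mathbb R^M$ be the span of all rows of $G_1,\dots,G_{T+1}$. Let $\mathcal S_t$ be the space of matrices whose rows in the cells numbered $t$ and higher lie in $\mathcal G$. This space contains every $G_{t'}$ and is closed under projection onto a round. By the chain structure, $Z\in\mathcal S_t$ implies $\nabla\bar f(Z)\in\mathcal S_{t+1}$.

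By induction, $\bigoplus_i\mathcal B_i\subseteq\mathcal S_t$ after $t$ queries. Hence the output satisfies $O\hat z\in\mathcal S_T$. In particular, its row $\xi_m$ lies in $\mathcal G$, and so
$$\|O\hat z-z^\star e^\top\|\ge\xi_m^\star\operatorname{dist}(e,\mathcal G).$$

The subspace $\mathcal G$ has a rotation-invariant law and dimension at most $M/2$. Thus $\mathbb E\operatorname{dist}(e,\mathcal G)\ge\mathbb E\operatorname{dist}(e,\mathcal G)^2\ge1/2$. Averaging over the seed shows that some fixed $O$ has the required property. ∎
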